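\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.3in]{geometry}

\newcommand*{\PL}{\mathrm{PL}}
\newcommand*{\Gap}{\mathrm{Gap}}
\newcommand*{\NP}{\mathrm{NP}}
\newcommand*{\coNP}{\mathrm{coNP}}
\newcommand*{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand*{\CNF}{\mathit{CNF}}
\newcommand*{\DNF}{\mathit{DNF}}
\newcommand*{\SSAT}{\Sigma_2\mathit{SAT}}
\newcommand*{\fsize}{\mathit{size}}
\newcommand*{\eofex}{\mbox{}\nobreak\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Explainability with a Gap: from coNP to $\Sigma_2^p$ in Propositional Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

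\begin{abstract}
\noindent
The special explainability problem asks whether the truth value of a formula under a given assignment can be explained by a short formula. Jaakkola et al.\ proved this problem $\Sigma_2^p$-complete for propositional logic. We strengthen their theorem by moving the positive and negative instances far apart. For formulas with $n$ proposition symbols and efficiently computable bounds $k,r\le n/4$, the task is to tell whether some explanation has size at most $k$ or every explanation omits fewer than $r$ of the symbols. We prove that this task is $\Sigma_2^p$-complete, already for DNF-formulas, if $kr\ge n^{1+\varepsilon}$ for a constant $\varepsilon>0$, and that it is in coNP if $kr=O(n\log n)$. For $k=n^\alpha$ and $r=n^\beta$ with rational $0<\alpha,\beta<1$, it is coNP-complete when $\alpha+\beta\le 1$ and $\Sigma_2^p$-complete otherwise. Under the nondeterministic exponential time hypothesis, both bounds on $kr$ are tight for unrestricted propositional formulas.
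\end{abstract}

\section{Introduction}

This paper studies how hard it is to tell a decision that has a very short explanation from one whose explanations must mention almost everything. We use the framework of Jaakkola, Janhunen, Kuusisto, Feyzbakhsh Rankooh and Vilander \cite{JJKRV22}, where a classifier is a formula $\varphi$ and a piece of data is an assignment $s$. If $\varphi$ has the truth value $b$ under $s$, then an \emph{explanation} is a formula that has the value $b$ under $s$ and has this value only where $\varphi$ does. The \emph{special explainability problem} is to decide whether there is an explanation within a given size bound. The main theorem of \cite{JJKRV22} states that this problem is $\Sigma_2^p$-complete for propositional logic (PL).

A trivial explanation is always available: list the values of all $n$ proposition symbols of $\varphi$. The reduction in \cite{JJKRV22} does not tell us how much one can hope to improve on it, since its negative instances have explanations with just one symbol more than the bound allows. We therefore consider a gap version of the problem, with two efficiently computable bounds $k,r\le n/4$. In a positive instance, some explanation has size at most $k$. In a negative instance, every explanation contains more than $n-r$ distinct symbols.

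The complexity of this problem turns out to depend on the product $kr$. Our main result is that the problem is $\Sigma_2^p$-complete whenever $kr\ge n^{1+\varepsilon}$ for a constant $\varepsilon>0$, even for $\DNF$-formulas. Each such choice of $k$ and $r$ implies the theorem of \cite{JJKRV22}. On the other side, the problem falls into coNP when $kr=O(n\log n)$. For the bounds $k=n^\alpha$ and $r=n^\beta$ with rational $0<\alpha,\beta<1$, we get a full classification: the problem is coNP-complete if $\alpha+\beta\le1$ and $\Sigma_2^p$-complete if $\alpha+\beta>1$.

To see what this means for finding explanations, suppose we are promised that an explanation of size $\sqrt n$ exists. With polynomially many calls to a SAT solver, we can then find an explanation that omits $\sqrt n\log n$ symbols. Unless $\PNP=\Sigma_2^p$, no polynomial time algorithm with such a solver can guarantee to omit even $n^{0.51}$ symbols. We also deduce that the largest number of symbols that an explanation can omit is $\Sigma_2^p$-hard to approximate within a factor of $n^{1-\varepsilon}$.

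Finally, we show that both bounds on $kr$ are tight for unrestricted formulas of PL, assuming the nondeterministic exponential time hypothesis. Under this hypothesis, the problem is not in coNP when $kr=\omega(n\log n)$, and it is not $\Sigma_2^p$-hard when $kr\le n^{1+o(1)}$.

Turning to earlier work, the exact problem is well understood. Umans \cite{Umans01} proved $\Sigma_2^p$-completeness of related implicant problems, and Barcel\'o et al.\ \cite{BMPS20} did so for minimum sufficient reasons of neural networks. The journal version \cite{JJKRV25} of \cite{JJKRV22} obtains hardness for $\DNF$-formulas. Formula minimization, which corresponds to explaining the whole classifier, was recently shown $\Sigma_2^p$-complete under many-one reductions \cite{Jaakkola26}. As for approximation, W\"aldchen et al.\ \cite{WMHK19} proved NP-hardness for a probabilistic notion of explanation. The use of dispersers to create gaps in $\Sigma_2^p$-problems is due to Umans \cite{Umans99}, and the resulting factors were improved in \cite{TUZ07}. Our reduction builds on that idea.

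The closest result we know is by Blanc, Koch, Lange, Strassle and Tan \cite{BKLST23}. For classifiers given as circuits, they show that the least number of input bits that force the output is $\Sigma_2^p$-hard to approximate within a factor of $n^{1-\varepsilon}$. This exponent is optimal. A ratio does not, however, say where the gap can lie. In the above scenario, it leaves room for an algorithm that always omits $99\%$ of the symbols. Our contribution is to locate the gap, with matching upper and lower bounds, and to obtain the hardness for $\DNF$-formulas. Blanc et al.\ use bit-fixing dispersers to prevent an explanation from fixing the auxiliary variables of the reduction. We need protection of the same kind, but it must work inside a $\DNF$-formula, and all but $r$ of the symbols may be fixed. Thus no symbols can be set aside for any particular role.

\section{Preliminaries}

For a finite set $\Phi$ of proposition symbols, $\PL(\Phi)$ consists of the formulas built from $\Phi$ with $\neg$, $\land$ and $\lor$. As in \cite{JJKRV22}, the \textbf{size} $\fsize(\varphi)$ counts all occurrences of symbols and connectives. We write $s(\varphi)$ for the truth value of $\varphi$ under an assignment $s$, and we identify $\bot,\top$ with $0,1$. Logarithms have base two, and $[n]=\{1,\dots,n\}$. An assignment to $p_1,\dots,p_n$ is identified with the set $Z\subseteq[n]$ of indices of the true symbols, so $\emptyset$ is the assignment that makes every symbol false. When $n=2^\nu$, we also view $[n]$ as $\{0,1\}^\nu$ and as the field with $n$ elements, while keeping its usual order.

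An \textbf{instance} is a triple $(s,\varphi,b)$ with $s(\varphi)=b$. Throughout, $\Phi$ is the set of symbols occurring in $\varphi$ and $n=|\Phi|$. An \textbf{explanation} is a formula $\psi\in\PL(\Phi)$ such that $s(\psi)=b$ and, for all assignments $s'$, if $s'(\psi)=b$ then $s'(\varphi)=b$. We do not require minimality. A set $X\subseteq\Phi$ is \textbf{sufficient} if $\varphi$ has the value $b$ under every assignment that agrees with $s$ on $X$. Supersets of sufficient sets are sufficient.

If we swap $\land$ with $\lor$ in both $\varphi$ and $\psi$ and complement $s$ and $b$, then $\psi$ remains an explanation, with the same size and symbols. By this \textbf{duality}, results on $\CNF$-formulas with $b=\bot$ carry over to $\DNF$-formulas with $b=\top$.

Hardness refers to polynomial time many-one reductions. We use the $\Sigma_2^p$-complete problem $\SSAT$ of deciding the truth of a sentence $\exists u\forall y\,\theta(u,y)$, where $u$ and $y$ are tuples of Boolean variables and $\theta$ is propositional. The \textbf{nondeterministic exponential time hypothesis} (NETH, see \cite{CGIMPS16}) says that for some $\eta>0$, the unsatisfiable 3-$\CNF$-formulas with $m$ variables cannot be recognized in nondeterministic time $O(2^{\eta m})$. It is used only in Section \ref{sec:tight}.

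A \textbf{$(K,D)$-disperser} from $m$ bits to $t$ bits assigns to each $u\in\{0,1\}^m$ a nonempty set $E(u)\subseteq\{0,1\}^t$ of at most $D$ strings, so that $E(U):=\bigcup_{u\in U}E(u)$ has at least $\frac34 2^t$ elements whenever $|U|\ge K$. We rely on three known constructions.

\begin{theorem}\label{thm:tools}\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)}]
\item \textup{(Guruswami, Umans and Vadhan \cite{GUV09})} For every $\delta\in(0,1)$ there is a constant $c$ such that for all integers $m\ge2$, $\kappa\le m$ and $1\le t\le(1-\delta)\kappa$, there is a $(2^\kappa,m^c)$-disperser $E$ from $m$ bits to $t$ bits. The set $E(u)$ is computable from $u$, $\kappa$ and $t$ in time polynomial in $m$.
\item \textup{(Zuckerman \cite{Zuckerman07})} For every fixed integer $c\ge2$ and all large $\nu$, there is a polynomial time computable $(2^{4\nu},O(\nu))$-disperser from $4c\nu$ bits to $2\nu$ bits.
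\item \textup{(Barak, Impagliazzo and Wigderson \cite{BIW06})} For every $\gamma>0$ there is a constant $\ell_0$ and, for all large $n=2^\nu$, a polynomial time computable function $G:[n]^{\ell_0}\to[n]$ such that $|G(A_1\times\dots\times A_{\ell_0})|>n/2$ whenever $|A_i|\ge n^\gamma$ for all $i$.
\end{enumerate}
\end{theorem}

The cited papers construct extractors, which are stronger objects. In (1), the extractor has seed length $O(\log m)$ and outputs $(1-\delta)\kappa$ bits from min-entropy $\kappa$. In (2), it has linearly many seeds and outputs half of the entropy of any source with a given constant entropy rate. In (3), it outputs $\nu$ bits from $\ell_0$ independent sources with entropy rate $\gamma$. The statements above follow by taking error $1/4$, using uniform distributions on the given sets and discarding surplus output bits.

\section{Explainability with a gap}

We begin by defining the problem and relating it to sufficient sets. A pair of functions $k,r:\mathbb N\to\mathbb N$ is \textbf{admissible} if both are computable in time polynomial in $n$ and $1\le k(n),r(n)\le n/4$ for all large $n$. We disregard instances with smaller $n$, and we write $k$ and $r$ for $k(n)$ and $r(n)$.

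\begin{definition}
Each admissible pair $k,r$ gives the following promise problem.

\smallskip
\noindent\textbf{Gap explainability problem} $\Gap(k,r)$\\
\emph{Input}: An instance $(s,\varphi,b)$,\, \emph{Output}: Yes or no\\
\emph{Description}: The instance is \textbf{positive} if it has an explanation of size at most $k$. It is \textbf{negative} if every explanation contains more than $n-r$ distinct symbols. Answer yes for positive and no for negative instances.
\end{definition}

The problem belongs to a complexity class if some language of the class contains all positive instances and no negative ones. A reduction to the problem must produce only positive and negative instances. Since $k\le n-r$, the special explainability problem with the bound $k$ separates the two kinds of instances. Hence $\Gap(k,r)$ is in $\Sigma_2^p$, and its lower bounds are inherited by the special explainability problem.

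\begin{example}\label{ex:threshold}
Let $\tau_r$ be a formula stating that fewer than $r$ of $p_1,\dots,p_n$ are true. The instance $(\emptyset,\tau_r,\top)$ is negative. Indeed, if a formula is true under $\emptyset$ and omits $r$ symbols, then making these symbols true keeps it true but falsifies $\tau_r$. The instance $(\emptyset,\tau_r\lor\neg p_1,\top)$ is positive for $k\ge2$, as $\neg p_1$ explains it.
\eofex
\end{example}

The next lemma is a weak form of the description of minimal explanations in \cite{JJKRV22}.

\begin{lemma}\label{lem:suff}
The symbols of an explanation form a sufficient set. Conversely, every nonempty sufficient set $X$ is the set of symbols of an explanation of size at most $2|X|$.
\end{lemma}
\begin{proof}
If $s'$ agrees with $s$ on the symbols of an explanation $\psi$, then $s'(\psi)=b$ and hence $s'(\varphi)=b$. For the converse, we may assume by duality that $b=\top$. Take
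\[
\bigwedge_{p\in X,\ s(p)=1}p\ \land\ \neg\bigvee_{p\in X,\ s(p)=0}p,
\]
leaving out an empty part. This explanation has $|X|$ symbols, $|X|-1$ binary connectives and at most one negation.
\end{proof}

We will use the lemma through two immediate consequences.
\begin{itemize}
\item[(P)] If $k\ge2$ and some sufficient set has at most $k/2$ elements, then the instance is positive.
\item[(N)] An instance is negative if and only if, for every $F\subseteq\Phi$ with $|F|\ge r$, the value of $\varphi$ can be changed by altering $s$ only on $F$.
\end{itemize}

\subsection{An upper bound}

To rule out a short explanation, it is enough to verify the condition in (N) for a few well-chosen sets $F$. We obtain these from a standard partition argument.

\begin{lemma}\label{lem:cover}
Let $1\le k,r\le n/4$. In time $2^{O(kr/n)}n^{O(1)}$ one can list a family $\mathcal F$ of proper subsets of $\Phi$, each of size at least $r$, such that every set of at most $k$ symbols is disjoint from some member of $\mathcal F$.
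\end{lemma}
\begin{proof}
Choose $g=\lfloor n/(4r)\rfloor\ge n/(8r)$ disjoint groups of $4r$ symbols. Put $t=\lceil 8kr/n\rceil$ and note that $t\le2r$. Inside each group, choose $2t$ disjoint parts of size $\lfloor 2r/t\rfloor\ge r/t$. Let $\mathcal F$ consist of all unions of $t$ parts from a single group. There are at most $n4^t$ such unions, each with between $r$ and $2r$ elements. A set of at most $k$ symbols has at most $k/g\le t$ elements in some group, so it avoids $t$ parts of that group.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k,r$ be admissible. There is a nondeterministic algorithm with running time $2^{O(kr/n)}\fsize(\varphi)^{O(1)}$ that accepts all negative instances of $\Gap(k,r)$ and no positive ones. In particular, if $kr=O(n\log n)$, then $\Gap(k,r)$ is in $\coNP$.
\end{theorem}
\begin{proof}
For each $F$ in the family of Lemma \ref{lem:cover}, guess an assignment that differs from $s$ only on $F$. Accept if none of these assignments gives $\varphi$ the value $b$. Negative instances are accepted by (N). A positive instance has a sufficient set of size at most $k$ by Lemma \ref{lem:suff}. This set avoids some $F\in\mathcal F$, and every guess for that $F$ fails.
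\end{proof}

\subsection{Hardness for CNF- and DNF-formulas}

We construct hard instances of the form $(\emptyset,\Gamma,\bot)$, where $\Gamma$ is a $\CNF$-formula over $p_1,\dots,p_n$. For such an instance, a set $X\subseteq[n]$ is sufficient precisely when it meets every set $Z$ that satisfies $\Gamma$. By (N), the instance is negative precisely when every set of $r$ indices contains a set that satisfies $\Gamma$.

The construction has two steps. In the first we allow auxiliary symbols, which an explanation may not use, and we keep their number well below $r$. In the second we remove them. A \textbf{template} over $[n]$ is a $\CNF$-formula $\Delta$ over $p_1,\dots,p_n$ and $M\ge1$ auxiliary symbols, in which no $p_z$ occurs negated. It \textbf{accepts} a set $Z\subseteq[n]$ if $Z$ satisfies $\Delta$ together with some assignment to the auxiliary symbols.

In the next proof, every string $w$ gets a small set $R(w)$ of indices, and every sufficiently large $Z$ meets all but a few of these sets. The auxiliary symbols list the exceptional strings along with counterexamples. To make it possible to check that the list is complete, we treat all prefixes of the strings too, as in the dyadic search of \cite{CM05}.

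\begin{lemma}\label{lem:template}
Let $k,r$ be admissible, let $\delta>0$ be a rational with $kr\ge n^{1+5\delta}$ for all large $n$, and let $n_0$ be a constant. From a sentence $\exists u\forall y\,\theta(u,y)$ one can compute in polynomial time a power of two $n\ge n_0$ (in unary), a number $K$ and a template $\Delta$ over $[n]$ with $M$ auxiliary symbols such that $K+Mn^\delta\le r$ and the following hold.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If the sentence is true, then some $X\subseteq[n]$ with $|X|\le k/2$ meets every set accepted by $\Delta$.
\item If the sentence is false, then $\Delta$ accepts every $Z\subseteq[n]$ with $|Z|\ge K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By adding dummy variables, we may assume that $u$ and $y$ both have length $m$, where $m\ge\fsize(\theta)$ is a power of two and exceeds any constant that we need. Put $n=m^C=2^\nu$ for an integer $C$ that depends only on $\delta$ and is fixed below. Then $\nu\le m$, and $r\ge n^{5\delta}$ since $k\le n$.

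Let $K=2^\kappa$ be the largest power of two with $K\le rn^{-2\delta}$, and let $t=\lfloor(1-\delta)\kappa\rfloor$. Then $1\le t\le\kappa\le\nu$ and
\begin{equation}\label{eq:t}
2^t\ \ge\ \tfrac12K^{1-\delta}\ \ge\ \tfrac12Kn^{-\delta}\ \ge\ \tfrac14rn^{-3\delta}.
\end{equation}
Let $E$ be the $(K,D)$-disperser from $m$ bits to $t$ bits given by Theorem \ref{thm:tools}(1). Here $D=m^c$, where $c$ depends only on $\delta$. We apply $E$ to shorter strings by padding them with zeros, which is injective on strings of any one length. In particular, $E(z)$ is defined for $z\in[n]=\{0,1\}^\nu$.

Call $v\in\{0,1\}^t$ \emph{heavy} if $v\in E(z)$ for more than $4nD/2^t$ indices $z\in[n]$. At most $2^t/4$ strings are heavy. Let $B_v=\emptyset$ if $v$ is heavy, and $B_v=\{z\in[n]\mid v\in E(z)\}$ otherwise. For a nonempty string $w$ of length at most $m$, put $R(w)=\bigcup_{v\in E(w)}B_v$. By \eqref{eq:t} and the assumption on $kr$,
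\begin{equation}\label{eq:R}
|R(w)|\ \le\ \frac{4nD^2}{2^t}\ \le\ \frac{16D^2n^{1+3\delta}}{r}\ \le\ 16D^2n^{-2\delta}k.
\end{equation}
We say that $Z$ \emph{blocks} $w$ if $Z\cap R(w)\ne\emptyset$. We claim that
\begin{itemize}
\item[($*$)] if $|Z|\ge K$ and $j\in[m]$, then fewer than $K$ strings of length $j$ are not blocked by $Z$.
\end{itemize}
Indeed, let $U$ be any set of $K$ strings of length $j$. Then $E(U)\cap E(Z)$ has at least $2^t/2$ elements, so it contains a string $v$ that is not heavy. Take $w\in U$ and $z\in Z$ with $v\in E(w)\cap E(z)$. Now $z\in B_v\subseteq R(w)$, so $Z$ blocks a member of $U$.

For $u\in\{0,1\}^m$ and $j\in[m]$, let $u^{(j)}$ be the prefix of $u$ of length $j$ with its last bit flipped. Put $L=mK$. A \emph{refutation} for $Z$ is a list $(u_1,y_1),\dots,(u_L,y_L)$ of pairs of $m$-bit strings, possibly with repetitions, such that
\begin{itemize}
\item[(a)] $\theta(u_i,y_i)$ is false for every $i\in[L]$, and
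\item[(b)] for all $i\in[L]$ and $j\in[m]$, the string $u_i^{(j)}$ is blocked by $Z$ or is a prefix of some $u_{i'}$.
\end{itemize}

We next write a template $\Delta$ that accepts exactly the sets having a refutation. Its auxiliary symbols include the bits of all $u_i$ and $y_i$. For each pair $(i,j)$ they also include a flag $f_{ij}$, a pointer $\pi_{ij}\in[L]$ of $\log L$ bits and a string $v_{ij}$ of $t$ bits. The clauses state the following, for all $i,i'\in[L]$, $j\in[m]$ and $v\in\{0,1\}^t$.
\begin{enumerate}[label=(\roman*)]
\item $\theta(u_i,y_i)$ is false.
\item If $f_{ij}=0$ and $\pi_{ij}=i'$, then $u_i$ and $u_{i'}$ agree in each position before $j$ and differ in position $j$.
\item If $f_{ij}=1$, then $v_{ij}\in E(u_i^{(j)})$.
\item If $f_{ij}=1$ and $v_{ij}=v$, then $\bigvee_{z\in B_v}p_z$.
\end{enumerate}
Each condition (ii) takes $2j$ clauses, and each condition (iv) is a single clause. Neither needs further symbols. Each condition (i) or (iii) is checked by a circuit of size polynomial in $m$, which we express by clauses using one new auxiliary symbol per gate. The symbols $p_z$ appear only in (iv), and only positively. Condition (i) is (a), and conditions (ii)--(iv) can be met exactly when (b) holds.

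Since $t\le m$ and $\log L\le2m$, we have $M\le Km^{c'}$ for a constant $c'$ that depends only on $\delta$, and not on $C$. We now fix $C$ so that $n^\delta\ge32mD^2$ and $n^\delta\ge2m^{c'}$. Then $K\le r/2$ and $Mn^\delta\le rm^{c'}n^{-\delta}\le r/2$, as required. The numbers $n$, $L$ and $2^t$ are polynomial in $m$, so the construction takes polynomial time.

To prove (1), take $u$ such that $\theta(u,y)$ holds for all $y$. Let $X$ be the union of the sets $R(w)$ over the $m$ nonempty prefixes $w$ of $u$. By \eqref{eq:R} and the choice of $C$, we have $|X|\le k/2$. Suppose that a set $Z$ disjoint from $X$ has a refutation. Choose $i$ so that $u_i$ has the longest possible common prefix with $u$. By (a), $u_i\ne u$. If $j$ is the first position where they differ, then $u_i^{(j)}$ is a prefix of $u$ and is therefore not blocked by $Z$. By (b), it is a prefix of some $u_{i'}$, contrary to the choice of $i$.

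To prove (2), suppose that the sentence is false and $|Z|\ge K$. By ($*$), fewer than $L$ nonempty strings of length at most $m$ are not blocked by $Z$. Extend each of them to an $m$-bit string, and add arbitrary strings to obtain a list $u_1,\dots,u_L$. For every $i$, choose $y_i$ so that $\theta(u_i,y_i)$ is false. This gives a refutation for $Z$.
\end{proof}

It remains to store the auxiliary symbols among $p_1,\dots,p_n$, without knowing which of these an explanation leaves free. This resembles writing to a memory with stuck cells, a problem linked to dispersers by Gabizon and Shaltiel \cite{GS12}. As in their work, one part of the memory holds a short seed that tells how to read the rest. Our seed is given by the positions of the first few true symbols. There are only polynomially many choices of these positions, and each choice is described by a conjunction of literals. This is why the result is a $\CNF$-formula.

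\begin{lemma}\label{lem:embed}
For every $\delta>0$ there is a constant $n_0$ with the following property. Given a power of two $n\ge n_0$ and a template $\Delta$ over $[n]$ with $M\le n^{1-\delta}$ auxiliary symbols, one can compute, in time polynomial in $n$ and $\fsize(\Delta)$, a $\CNF$-formula $\Gamma$ whose symbols are exactly $p_1,\dots,p_n$ and for which the following hold.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Every set that satisfies $\Gamma$ is nonempty and accepted by $\Delta$.
\item Suppose that $\Delta$ accepts $Z_0$, that $A\subseteq[n]$ has at least $Mn^\delta$ elements, and that all elements of $A$ are smaller than all elements of $Z_0$. Then some $Z\subseteq A\cup Z_0$ satisfies $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma=\delta/2$ and fix an even integer $q>2/\gamma$. Add unused auxiliary symbols so that their number is a power of two $M'<2M$. For large $n$ we have $2M'\le n$. Identify the $2M'$ auxiliary literals with the strings of $\log(2M')$ bits. Each tuple in $[n]^q$ is the coefficient list of a polynomial of degree less than $q$ over the field $[n]$. By keeping the first $\log(2M')$ bits of its values, we get a map $g$ from $[n]$ to the auxiliary literals, which we call a \emph{labelling}.

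We first show that every set $A'$ with $|A'|\ge2M'n^\gamma$ is mapped \emph{onto} the auxiliary literals by some labelling. Choose the coefficients uniformly at random and fix a literal $\lambda$. The number $Y$ of indices $z\in A'$ with $g(z)=\lambda$ is a sum of $q$-wise independent indicators, each with mean $\rho=1/(2M')$. Its mean is $\mu=\rho|A'|\ge n^\gamma$. Expand $\mathbb E[(Y-\mu)^q]$ into products of centered indicators. A term in which some index occurs exactly once vanishes. Every other term has $j\le q/2$ distinct indices and absolute value at most $\rho^j$, and there are $O(|A'|^j)$ terms with $j$ distinct indices. Thus $\mathbb E[(Y-\mu)^q]=O(\mu^{q/2})$, and Markov's inequality gives
\[
\Pr[Y=0]=O(\mu^{-q/2})=o(1/n).
\]
A union bound over the at most $n$ literals proves the claim for large $n$.

Next we define a function $H:[n]^\ell\to[n]^{q+1}$, with $\ell$ constant, which is onto on every product $A_1\times\dots\times A_\ell$ of sets of size at least $n^\gamma$. Take $G$ and $\ell_0$ from Theorem \ref{thm:tools}(3), and put $\ell=2(q+1)\ell_0$. Let each coordinate of $H$ be the field sum of two copies of $G$, with all copies applied to disjoint sets of arguments. If two subsets of the field both have more than $n/2$ elements, then their sumset is the whole field. Hence $H$ has the stated property. We read a value of $H$ as a pair $(g,d)$, where $g$ is a labelling and $d\in[n]$.

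Now consider a tuple $\bar z=(z_1,\dots,z_\ell)$ with $z_1<\dots<z_\ell$, and let $(g,d)=H(\bar z)$. Let $\chi_{\bar z}$ be the conjunction of literals saying that $z_1,\dots,z_\ell$ are the $\ell$ smallest indices of true symbols. For an auxiliary literal $\lambda$, put
\[
P_\lambda=\{z\in[n]\mid z_\ell<z\le d\text{ and }g(z)=\lambda\}.
\]
Obtain $\Delta_{\bar z}$ from $\Delta$ by replacing each auxiliary literal $\lambda$, positive or negative, with $\bigvee_{z\in P_\lambda}p_z$. Then add to $\Delta_{\bar z}$ the clause $\neg p_z\lor\neg p_{z'}$ for every auxiliary symbol $a$ and all $z\in P_a$ and $z'\in P_{\neg a}$. The formula $\Gamma$ consists of the following clauses:
\begin{enumerate}[label=(\roman*)]
\item for every increasing tuple $\bar z$ and every clause $\xi$ of $\Delta_{\bar z}$, the implication $\chi_{\bar z}\to\xi$ written as a single clause;
\item for every $Z\subseteq[n]$ with $|Z|<\ell$, the clause with $n$ literals that is false exactly under $Z$.
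\end{enumerate}
Since $\ell$ is constant, $\Gamma$ is computable in polynomial time. By (ii), it contains every $p_z$.

To prove (1), let $Z$ satisfy $\Gamma$. By (ii), $|Z|\ge\ell$. If $\bar z$ lists the $\ell$ smallest elements of $Z$, then $Z$ satisfies $\Delta_{\bar z}$ by (i). The added clauses ensure that the literals $\lambda$ with $Z\cap P_\lambda\ne\emptyset$ include no complementary pair. Take an assignment to the auxiliary symbols that makes all these literals true. Together with $Z$, it satisfies every clause of $\Delta$.

To prove (2), let $\sigma$ be an assignment to the auxiliary symbols that satisfies $\Delta$ together with $Z_0$. For large $n$,
\[
|A|\ \ge\ Mn^{2\gamma}\ \ge\ \ell\lceil n^\gamma\rceil+2M'n^\gamma.
\]
Cut $A$, in increasing order, into sets $A_1,\dots,A_\ell$ of size $\lceil n^\gamma\rceil$ and a remainder $A'$. Choose a labelling $g$ that maps $A'$ onto the auxiliary literals, and put $d=\max A'$. Choose $z_i\in A_i$ so that $H(\bar z)=(g,d)$. Finally, form $W\subseteq A'$ by picking one index with label $\lambda$ for each literal $\lambda$ true under $\sigma$, and let
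\[
Z=\{z_1,\dots,z_\ell\}\cup W\cup Z_0.
\]
The $\ell$ smallest elements of $Z$ are $z_1,\dots,z_\ell$, so we only need to check that $Z$ satisfies $\Delta_{\bar z}$. The elements $z\in Z$ with $z_\ell<z\le d$ are exactly those of $W$. Thus $Z$ meets $P_\lambda$ if and only if $\lambda$ is true under $\sigma$, and the added clauses hold. The other clauses hold because $\sigma$ and $Z_0$ satisfy $\Delta$, we have $Z\supseteq Z_0$, and no $p_z$ is negated in $\Delta$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $k,r$ be admissible, and suppose that $kr\ge n^{1+\varepsilon}$ for a constant $\varepsilon>0$ and all large $n$. Then $\Gap(k,r)$ is $\Sigma_2^p$-complete. Hardness holds already for $\CNF$-formulas with $b=\bot$ and for $\DNF$-formulas with $b=\top$.
\end{theorem}
\begin{proof}
Membership was observed above. For hardness, fix a rational $\delta$ with $0<\delta\le\varepsilon/5$. Given an instance of $\SSAT$, apply Lemma \ref{lem:template} to get $n$, $K$ and $\Delta$, with $n$ so large that Lemma \ref{lem:embed} applies and $k\ge n^\varepsilon\ge2$. Since $Mn^\delta\le r\le n$, Lemma \ref{lem:embed} yields a formula $\Gamma$. It is false under $\emptyset$, and we output $(\emptyset,\Gamma,\bot)$.

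Assume that the sentence is true. Every set satisfying $\Gamma$ is accepted by $\Delta$, so it meets the set $X$ of Lemma \ref{lem:template}(1). Hence $X$ is sufficient, and the instance is positive by (P).

Assume that the sentence is false, and let $F\subseteq[n]$ have at least $r$ elements. Let $Z_0$ consist of the $K$ largest elements of $F$, and put $A=F\setminus Z_0$. Then $\Delta$ accepts $Z_0$ by Lemma \ref{lem:template}(2), and $|A|\ge r-K\ge Mn^\delta$. By Lemma \ref{lem:embed}(2), some subset of $F$ satisfies $\Gamma$. The instance is therefore negative by (N). The claim about $\DNF$-formulas follows by duality.
\end{proof}

For bounds that are powers of $n$, we obtain a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $\alpha,\beta\in(0,1)$ be rational. The problem $\Gap(\lceil n^\alpha\rceil,\lceil n^\beta\rceil)$ is $\coNP$-complete if $\alpha+\beta\le1$ and $\Sigma_2^p$-complete if $\alpha+\beta>1$. The same holds for its restriction to $\DNF$-formulas.
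\end{corollary}
\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:main}, only coNP-hardness remains. Let $\Delta$ be a $\CNF$-formula with $M$ symbols, and regard it as a template in which all symbols are auxiliary. Apply Lemma \ref{lem:embed} with $\delta=\beta/2$ and the least power of two $n\ge n_0$ with $n^\delta\ge M$. If $\Delta$ is unsatisfiable, then so is $\Gamma$, and $p_1$ is an explanation for $(\emptyset,\Gamma,\bot)$. If $\Delta$ is satisfiable, then it accepts $Z_0=\emptyset$. Every set of at least $n^\beta\ge Mn^\delta$ indices then contains a set satisfying $\Gamma$, so the instance is negative. Duality again gives $\DNF$-formulas.
\end{proof}

The next corollary concerns the search for explanations. It shows that the simple deletion strategy behind Theorem \ref{thm:upper} attains the best possible exponent, unless the polynomial hierarchy collapses.

\begin{corollary}\label{cor:search}
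Let $0<\varepsilon<\alpha<1$ be rational, and consider instances with large $n$ that have an explanation of size at most $\lceil n^\alpha\rceil$. A polynomial time algorithm with an $\NP$-oracle can find an explanation that omits at least $n^{1-\alpha}\log n$ symbols. Unless $\PNP=\Sigma_2^p$, no such algorithm always finds one that omits at least $n^{1-\alpha+\varepsilon}$ symbols, even for $\DNF$-formulas.
\end{corollary}
\begin{proof}
Use Lemma \ref{lem:cover} with $k=\lceil n^\alpha\rceil$ and $r=\lceil n^{1-\alpha}\log n\rceil$. With the oracle, find $F\in\mathcal F$ such that $\Phi\setminus F$ is sufficient, and output the formula from Lemma \ref{lem:suff}. For the second claim, run the supposed algorithm for its allotted time, check with the oracle that the output is an explanation, and count the omitted symbols. This solves the problem of Corollary \ref{cor:dichotomy} with $\beta=1-\alpha+\varepsilon$.
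\end{proof}

\begin{corollary}\label{cor:max}
For every $\varepsilon\in(0,1)$, the largest number of symbols omitted by an explanation is $\Sigma_2^p$-hard to approximate within a factor of $n^{1-\varepsilon}$, even for $\DNF$-formulas.
\end{corollary}
\begin{proof}
We may assume that $\varepsilon$ is rational. Apply Theorem \ref{thm:main} with $k=\lfloor n/4\rfloor$ and $r=\lceil n^{\varepsilon/2}\rceil$. The number in question is at least $3n/4$ for positive instances and less than $n^{\varepsilon/2}$ for negative ones.
\end{proof}

Negative instances are defined by the symbols that an explanation must mention, so a richer language for explanations need not help. As an illustration, we strengthen the corollary of \cite{JJKRV22} on the modal logic S5. The gap problem for S5 is defined as above, with pointed models in place of assignments.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, the problem $\Gap(k,r)$ for $\mathrm{S5}$ is $\Sigma_2^p$-complete.
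\end{corollary}
\begin{proof}
The exact problem is in $\Sigma_2^p$ by \cite{JJKRV22}. For hardness, view the assignment of a propositional instance as a model with one world. Every propositional explanation is an explanation in S5. Conversely, erasing the modal operators from a formula preserves its truth value on all one-world models, so it turns an explanation in S5 into a propositional one with the same symbols. Thus positive instances stay positive and negative ones stay negative.
\end{proof}

\subsection{On the tightness of the bounds}\label{sec:tight}

Theorems \ref{thm:upper} and \ref{thm:main} leave open the range where $kr/n$ is superlogarithmic but subpolynomial. Assuming NETH, neither conclusion extends into this range. For the coNP bound we must be careful with logarithmic factors, so we use dispersers of linear degree, as Zuckerman \cite{Zuckerman07} does for the clique problem. We combine them with two-point sampling \cite{CG89}.

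\begin{theorem}\label{thm:tight}
Assume NETH, and let $k,r$ be admissible.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $kr\le n^{1+o(1)}$, then $\Gap(k,r)$ is not $\NP$-hard, and hence not $\Sigma_2^p$-hard.
\item If $kr=\omega(n\log n)$, then $\Gap(k,r)$ for unrestricted formulas of $\PL$ is not in $\coNP$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta$ be a 3-$\CNF$-formula with $m$ variables and no repeated clauses, so that its size is $O(m^3)$. For (1), a reduction from satisfiability would map $\theta$ to an instance of size $m^{O(1)}$. Theorem \ref{thm:upper} would then recognize unsatisfiability in nondeterministic time $2^{m^{o(1)}}$, contrary to NETH.

For (2), fix an integer $c\ge2$. By adding a bounded number of variables, we may assume that $m=4c^2\nu$ for a large integer $\nu$. Put $n=2^\nu$ and $h=m/c=4c\nu$, and regard $\theta$ as a formula $\theta(u_1,\dots,u_c)$ in $c$ blocks of $h$ variables. Theorem \ref{thm:tools}(2) gives an $(n^4,D)$-disperser $E$ from $h$ bits to $2\nu$ bits with $D=O(\log n)$, where the constant depends on $c$. We read its outputs as pairs $(e,f)$ of elements of the field $[n]$. Both $k$ and $r$ tend to infinity, so we can fix $S\subseteq[n]$ of size $\lceil2n/r\rceil$. For $u\in\{0,1\}^h$, put
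\[
R(u)=\{ex+f\mid (e,f)\in E(u),\ x\in S\}.
\]
Then $|R(u)|=O((n\log n)/r)=o(k)$. Call $u$ a \emph{survivor} of $Z\subseteq[n]$ if $R(u)\cap Z=\emptyset$.

We claim that a set $Z$ with $|Z|\ge r$ has fewer than $n^4$ survivors. For uniformly random $(e,f)$, the values $ex+f$ with $x\in S$ are uniform and pairwise independent. The number of $x\in S$ with $ex+f\in Z$ thus has mean $\mu\ge2$ and variance at most $\mu$. By Chebyshev's inequality, it is zero for at most half of all pairs $(e,f)$. If $U$ is the set of survivors, then $E(U)$ contains only such pairs, so $|U|<n^4$.

Order the survivors lexicographically. For $j\in[n^4]$, let $w_j(Z)$ be the $j$th survivor of $Z$, or the zero string if there is none. The bits of $w_j(Z)$ can be expressed by formulas as follows. The formula $\sigma_u=\neg\bigvee_{z\in R(u)}p_z$ says that $u$ is a survivor. The $i$th bit of $w_j(Z)$ is the disjunction, over all $u$ whose $i$th bit is $1$, of
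\[
\sigma_u\ \land\ \text{``exactly $j-1$ of the formulas $\sigma_{u'}$ with $u'<u$ are true''}.
\]
Counting conditions have formulas of polynomial size that can be built in polynomial time, for example by carry-save addition. We substitute these bit formulas into $\theta$ and define
\[
\varphi\ :=\ \tau_r\ \lor\bigvee_{j_1,\dots,j_c\in[n^4]}\theta(w_{j_1},\dots,w_{j_c}),
\]
where $\tau_r$ is the counting formula of Example \ref{ex:threshold}. The large disjunction has $n^{4c}=2^h$ members. Hence, for large $m$, the formula $\varphi$ can be built in time $2^{ah}$ for a constant $a$ that does not depend on $c$. It contains all of $p_1,\dots,p_n$ and is true under $\emptyset$.

If $\theta$ is unsatisfiable, then $\varphi$ is equivalent to $\tau_r$, and $(\emptyset,\varphi,\top)$ is negative by Example \ref{ex:threshold}. Suppose instead that $\theta(u_1,\dots,u_c)$ is true, and let $X=R(u_1)\cup\dots\cup R(u_c)$. For large $m$ we have $|X|\le k/2$. Let $Z$ be disjoint from $X$. If $|Z|<r$, then $Z$ satisfies $\tau_r$. Otherwise $Z$ has fewer than $n^4$ survivors, and these include $u_1,\dots,u_c$, so one of the other disjuncts of $\varphi$ is true. Thus $X$ is sufficient, and the instance is positive by (P).

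If $\Gap(k,r)$ were in coNP, then unsatisfiability of $\theta$ could be recognized in nondeterministic time $O(2^{a'm/c})$, with $a'$ independent of $c$. Since $c$ is arbitrary, this contradicts NETH.
\end{proof}

\section{Conclusion}

We have shown that the $\Sigma_2^p$-completeness of special explainability persists when the positive instances have explanations of size $k$ and the negative ones do not allow even $r$ symbols to be omitted, provided that $k,r$ are admissible and $kr\ge n^{1+\varepsilon}$. This holds already for $\DNF$-formulas. For $kr=O(n\log n)$ the problem is in coNP, and under NETH both bounds are tight for unrestricted propositional formulas.

Some questions remain. Our bounds are in terms of the number of symbols, and the hard formulas have size polynomial in that number with a large exponent. It would be interesting to locate the gap for formulas of nearly linear size. Also, the formulas in Theorem \ref{thm:tight}(2) are not in disjunctive normal form, so for $\DNF$-formulas we know the boundary of coNP only up to a factor of $n^{o(1)}$.

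\begin{thebibliography}{99}

\bibitem{BIW06}
Boaz Barak, Russell Impagliazzo, and Avi Wigderson.
\newblock Extracting randomness using few independent sources.
\newblock {\em SIAM J. Comput.}, 36(4):1095--1118, 2006.

\bibitem{BMPS20}
Pablo Barcel\'o, Mika\"el Monet, Jorge P\'erez, and Bernardo Subercaseaux.
\newblock Model interpretability through the lens of computational complexity.
\newblock In {\em NeurIPS}, 2020.

\bibitem{BKLST23}
Guy Blanc, Caleb Koch, Jane Lange, Carmen Strassle, and Li-Yang Tan.
\newblock Certification with an NP oracle.
\newblock In {\em ITCS}, 2023. arXiv:2211.02257.

\bibitem{CGIMPS16}
Marco L. Carmosino, Jiawei Gao, Russell Impagliazzo, Ivan Mihajlin, Ramamohan Paturi, and Stefan Schneider.
\newblock Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility.
\newblock In {\em ITCS}, pages 261--270, 2016.

\bibitem{CG89}
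Benny Chor and Oded Goldreich.
\newblock On the power of two-point based sampling.
\newblock {\em J. Complexity}, 5(1):96--106, 1989.

\bibitem{CM05}
Graham Cormode and S. Muthukrishnan.
\newblock An improved data stream summary: the count-min sketch and its applications.
\newblock {\em J. Algorithms}, 55(1):58--75, 2005.

\bibitem{GS12}
Ariel Gabizon and Ronen Shaltiel.
\newblock Invertible zero-error dispersers and defective memory with stuck-at errors.
\newblock In {\em APPROX-RANDOM}, 2012.

\bibitem{GUV09}
Venkatesan Guruswami, Christopher Umans, and Salil Vadhan.
\newblock Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes.
\newblock {\em J. ACM}, 56(4), Article 20, 2009.

\bibitem{Jaakkola26}
Reijo Jaakkola.
\newblock Propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions.
\newblock arXiv:2610.34516, 2026.

\bibitem{JJKRV22}
Reijo Jaakkola, Tomi Janhunen, Antti Kuusisto, Masood Feyzbakhsh Rankooh, and Miikka Vilander.
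\newblock Explainability via short formulas: the case of propositional logic with implementation.
\newblock arXiv:2209.01403, 2022.

\bibitem{JJKRV25}
Reijo Jaakkola, Tomi Janhunen, Antti Kuusisto, Masood Feyzbakhsh Rankooh, and Miikka Vilander.
\newblock Explainability via short formulas: the case of propositional logic with implementation.
\newblock {\em J. Artif. Intell. Res.}, 83, Article 8, 2025.

\bibitem{TUZ07}
Amnon Ta-Shma, Christopher Umans, and David Zuckerman.
\newblock Lossless condensers, unbalanced expanders, and extractors.
\newblock {\em Combinatorica}, 27(2):213--240, 2007.

\bibitem{Umans99}
Christopher Umans.
\newblock Hardness of approximating $\Sigma_2^p$ minimization problems.
\newblock In {\em FOCS}, pages 465--474, 1999.

\bibitem{Umans01}
Christopher Umans.
\newblock The minimum equivalent DNF problem and shortest implicants.
\newblock {\em J. Comput. Syst. Sci.}, 63(4):597--611, 2001.

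\bibitem{WMHK19}
Stephan W\"aldchen, Jan Macdonald, Sascha Hauch, and Gitta Kutyniok.
\newblock The computational complexity of understanding network decisions.
\newblock arXiv:1905.09163, 2019.

\bibitem{Zuckerman07}
David Zuckerman.
\newblock Linear degree extractors and the inapproximability of max clique and chromatic number.
\newblock {\em Theory Comput.}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
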